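# Freezing of the current in a Dyson gas with fixed ions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Dyson gas with a uniform neutralizing background, the variance of the time-integrated current is expected to grow as $\log t$ at every inverse temperature $\beta$. We replace the background by fixed point ions at an arbitrary distance from the gas and prove that the equilibrium dynamics has a transition at exactly $\beta=2$. We consider $N$ particles on a ring of length $N$ and times $t\le N$. For $\beta>2$ and every arrangement of the ions, the current through all but a small fraction of the points has exponential tails, uniformly in $t$ and $N$. For translation-invariant random arrangements whose structure factor is bounded on average, which include independent ions and randomly shifted lattices, we prove two more statements. For $\beta>2$ the conductivity vanishes as $N\to\infty$. For $\beta\le2$ the variance of the current exceeds $c\log t$ at large times, with probability at least $c$ over the ions. The low-temperature results follow from an exact formula for one exponential moment of the electrostatic potential.

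## I. Introduction

Logarithmic interactions are marginal. The energy needed to separate two opposite charges and the entropy gained in doing so both grow as the logarithm of their distance. This balance underlies the Berezinskii–Kosterlitz–Thouless (BKT) transition in the plane, the transitions of chains with inverse-square couplings [1–3], and the localization of a dissipative quantum particle [4,5]. The critical point is easy to predict when the charges are dilute. It is much harder to control when they are dense or placed irregularly, and the dynamics adds a further difficulty.

The Dyson gas of Brownian particles with logarithmic repulsion is a natural place to study these questions. Spohn found that its current fluctuates only logarithmically in time [6], and Osada and Suzuki proved the corresponding central limit theorem at $\beta=2$ [7]. Dandekar, Krapivsky and Mallick [8] used macroscopic fluctuation theory to obtain $\langle J^2\rangle\simeq \frac{2}{\pi^2\beta}\log t$ for all $\beta$. This formula is smooth at $\beta=2$, where the decay of the equilibrium pair correlation changes in the manner of a BKT transition (see [9,10]). The authors of [8] asked for dynamical signatures of that transition.

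A clue comes from the gas in a periodic background. Forrester solved its equilibrium at three couplings and predicted a phase diagram with conducting and insulating phases [11]. The analogous boundary sine-Gordon problem remains under active study [12,13]. These works rely on periodicity.

Here we show that the current itself detects the transition once the neutralizing charge is made of discrete ions, and that periodicity plays no role. For $\beta>2$, any arrangement of the ions stops the growth of the current at most points. This holds however far the ions are from the gas, that is, however smooth their potential is. For homogeneous random arrangements the conductivity also vanishes when $\beta>2$, whereas the variance grows at least logarithmically, with positive probability, when $\beta\le2$. No expansion in a small parameter is used.

Section II defines the model and states the theorems. In Sec. III we compute an exponential moment of the potential with Jack polynomials. Section IV treats $\beta>2$, and Sec. V treats $\beta\le2$. Section VI lists what remains open. Four technical proofs are in the appendices.

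## II. Dyson gas with fixed ions

### A. Model and results

We place $N\ge2$ particles $X=(x_1,\dots,x_N)$ on the ring $\mathbb R/N\mathbb Z$. There are also $N$ fixed ions of opposite charge, with abscissas $\xi_1,\dots,\xi_N$, at distance $d>0$ from the ring. Set
$$e(x)=e^{2\pi ix/N},\qquad z_j=e(x_j),\qquad r=e^{-2\pi d/N},\qquad a_m=r\,e(\xi_m).$$
The ions create the potential
$$V(x)=\beta\sum_m\log|1-\bar a_me(x)|=\frac\beta2\sum_m\log\Big[\sin^2\frac{\pi(x-\xi_m)}N+\sinh^2\frac{\pi d}N\Big]+\text{const}.$$
For $\xi_m=m$ this is $\beta\log|1-e^{-2\pi d}e^{2\pi ix}|$, which is arbitrarily weak when $d$ is large. The particles obey
$$dx_j=\Big[\frac{\pi\beta}{N}\sum_{k\ne j}\cot\frac{\pi(x_j-x_k)}N-V'(x_j)\Big]dt+\sqrt2\,dW_j ,\tag{1}$$
with independent Brownian motions $W_j$. They start from the equilibrium density
$$\mu(X)\propto|\Delta|^\beta\prod_{j,m}|1-\bar a_mz_j|^{-\beta},\qquad \Delta=\prod_{i<j}(z_i-z_j).\tag{2}$$

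Brackets $\langle\cdot\rangle$ denote the thermal average at fixed ions. The unlabelled process is the reversible diffusion associated with the closure of the form $\langle|\nabla g|^2\rangle$ on smooth symmetric functions, and we call its generator $\mathcal L$. For $\beta<1$ particles can collide [14], and we keep them ordered. This does not affect the current through $x$,
$$J_x(t)=\sum_j\Big(\Big\lfloor\frac{x_j(t)-x}N\Big\rfloor-\Big\lfloor\frac{x_j(0)-x}N\Big\rfloor\Big),$$
where the paths are lifted to $\mathbb R$. By reversibility it has mean zero. We take $t\le N$, which contains the regime $1\ll t\ll N$ of [8].

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\beta>2$ and $d>0$, let $\xi_1,\dots,\xi_N$ be arbitrary, and put*
$$\Lambda=1+d+\sqrt{\frac{1+d}{\beta-2}} .$$
*For every $M\ge C\Lambda$, all points $x$ outside a set of length at most $C\Lambda N/M$ satisfy*
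$$\big\langle e^{|J_x(t)|/M}\big\rangle\le2\qquad\text{for all }0\le t\le N .$$

For the other two theorems the ions are random, and $\mathbb E,\mathbb P$ refer to the ions and the thermal randomness together. Put $s_k=\sum_me(k\xi_m)$. We assume:

**(S)** *The law of the ions is invariant under all translations of the ring, and $\sum_{k=1}^K\mathbb E|s_k|^2\le ANK$ for every $K\ge1$, with $A$ independent of $N$.*

Independent uniform ions satisfy (S) with $A=1$, and so does the uniformly shifted lattice. A uniformly shifted lattice with i.i.d. displacements satisfies it with $A=2$.

The conductivity is
$$\sigma_N=\inf_F\frac1N\Big\langle\sum_j(1-\partial_jF)^2\Big\rangle ,\tag{3}$$
where $F$ runs over smooth symmetric functions of the positions on the ring. This is the variational form of the Green–Kubo formula [15] for the drift velocity per unit applied force. A uniform background gives $\sigma_N=1$.

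**Theorem 2.** *Let $\beta>2$ and $d>0$, and assume (S). Then $\mathbb E\sigma_N\to0$ as $N\to\infty$.*

**Theorem 3.** *Let $0<\beta\le2$ and $d>0$, and assume (S). There are $c>0$ and $t_0$, depending only on $\beta,d,A$, such that*
$$\mathbb P\big(\langle J_0(t)^2\rangle\ge c\log t\big)\ge c\qquad\text{for }t_0\le t\le N .$$
*For $\beta<2$, the constant $c$ can be chosen to depend on $\beta$ alone.*

Thus, under (S), the variances $\langle J_0(t)^2\rangle$ with $t\le N$ form a tight family of random variables if and only if $\beta>2$.

### B. Potential and height

We use the rational functions
$$f(z)=\frac{\prod_j(1-\bar z_jz)}{\prod_m(1-\bar a_mz)},\qquad B(z)=\prod_m\frac{z-a_m}{1-\bar a_mz}.$$
With $p_k=\sum_jz_j^k$ and $q_k=\sum_ma_m^k$, we have $\log f=-\sum_{k\ge1}(\bar p_k-\bar q_k)z^k/k$ in the unit disc. Its boundary values define the potential and the height,
$$u(x)=\log|f(e(x))|,\qquad H_x=-\frac1\pi\operatorname{Im}\log f(e(x)).$$
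These are conjugate functions, and both have zero mean over the ring.

Up to a function of the ions, $H_x$ is the sum of the fractional parts of $(x_j-x)/N$. If $n(I)$ counts the particles in an arc $I$, then
$$H_y-H_x=n((x,y))-\int_x^y\varrho,\qquad \varrho(x)=\frac1N\sum_m\frac{1-r^2}{|1-\bar a_me(x)|^2}.$$
Conservation of particles gives
$$J_x(t)-J_y(t)=(H_y-H_x)(X_t)-(H_y-H_x)(X_0).\tag{4}$$

For a bounded probability density $\chi$ on the ring, let $J[\chi]=\int\chi(y)J_y(t)\,dy$. Then
$$\langle e^{\gamma J[\chi]}\rangle\le e^{\gamma^2Nt\|\chi\|_\infty^2},\qquad\gamma\in\mathbb R .\tag{5}$$
This follows from the forward–backward decomposition of Lyons and Zheng [16]. For smooth $\chi$, Itô's formula writes $J[\chi]$ as the time integral of a bounded function plus a martingale $\mathcal M$ with quadratic variation at most $2Nt\|\chi\|_\infty^2$. Time reversal preserves the integral and changes the sign of $J[\chi]$. Hence $2J[\chi]=\mathcal M-\mathcal M'$, where $\mathcal M'$ has the law of $\mathcal M$, and Cauchy–Schwarz gives (5). Mollification and Fatou's lemma extend it to all bounded $\chi$.

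## III. An exact moment of the potential

In this section $\beta>2$, and $a_1,\dots,a_N$ in (2) are arbitrary nonzero points of the open unit disc. We write
$$\theta=\beta/2,\qquad\varepsilon=\theta-1>0,\qquad e^{-\alpha}=\prod_m|a_m| .$$
For the model of Sec. II, $\alpha=2\pi d$.

### A. A random partition

Let $P_\lambda$ be the monic Jack polynomials in $N$ variables with parameter $1/\theta$, indexed by $\lambda_1\ge\dots\ge\lambda_N\ge0$. Write $\lambda+s$ for the result of adding $s$ to every part, and put
$$\ell_i=\lambda_i+\theta(N-i),\qquad M_s(\lambda)=\prod_i\frac{\Gamma(\ell_i+1+s)}{\Gamma(\ell_i+1)} .$$

We use the following facts from [17, Ch. VI, §10]. The $P_\lambda$ are homogeneous, have real coefficients, and satisfy $P_{\lambda+1}=z_1\cdots z_NP_\lambda$. They are orthogonal for the scalar product $(g,h)=\int\bar gh\,|\Delta|^{2\theta}$ on the torus. Up to factors independent of $\lambda$,
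$$\|P_\lambda\|^2\propto\prod_{i<j}\frac{\Gamma(\ell_i-\ell_j+\theta)\,\Gamma(\ell_i-\ell_j-\theta+1)}{\Gamma(\ell_i-\ell_j)\,\Gamma(\ell_i-\ell_j+1)},\tag{6}$$
$$\psi(z):=\prod_{j,m}(1-\bar a_mz_j)^{-\theta}\propto\sum_\lambda M_\varepsilon(\lambda)\,\frac{P_\lambda(\bar a)P_\lambda(z)}{\|P_\lambda\|^2}.\tag{7}$$
Equation (7) combines the Cauchy identity $\psi=\sum b_\lambda P_\lambda(\bar a)P_\lambda(z)$ with
$$b_\lambda\frac{\|P_\lambda\|^2}{\|1\|^2}=\prod_{(i,j)\in\lambda}\frac{\theta(N-i+1)+j-1}{\theta(N-i)+j}=\frac{M_\varepsilon(\lambda)}{M_\varepsilon(0)} .$$

Since $\mu\propto|\psi|^2|\Delta|^{2\theta}$, the squared coefficients of $\psi$ define a natural probability law on partitions,
$$\nu(\lambda)\propto M_\varepsilon(\lambda)^2\,\frac{|P_\lambda(a)|^2}{\|P_\lambda\|^2}.$$
The values $P_\lambda(a)$ are complicated, but their behavior under a shift is explicit. For integers $n\ge0$,
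$$\nu(\lambda+n)=e^{-2n\alpha}\,R_n(\lambda)^2\,\nu(\lambda),\qquad R_s(\lambda):=\frac{M_\varepsilon(\lambda+s)}{M_\varepsilon(\lambda)} .\tag{8}$$

### B. The moment of order $\beta-2$

**Proposition 4.** *For every $|z|=1$,*
$$\big\langle|f(z)|^{\beta-2}\big\rangle=\sum_\lambda\nu(\lambda)R_\varepsilon(\lambda)\le e^{(\beta-2)\alpha}.\tag{9}$$

*Proof.* Rotating all the $a_m$ does not change $\nu$, so we take $z=1$. Let $T(z_1,\dots,z_N)=\prod_j(1-z_j)$. Appendix A shows that, for all real $s\ge0$,
$$M_s(\lambda)M_s(\lambda')\,(P_\lambda,|T|^{2s}P_{\lambda'})=\sum_\kappa M_{2s}(\kappa)\,\frac{(P_\lambda,T^sP_\kappa)\,(P_{\lambda'},T^sP_\kappa)}{\|P_\kappa\|^2}.\tag{10}$$
The sum runs over partitions and has finitely many nonzero terms.

Take $s=\varepsilon$, multiply by $P_\lambda(a)P_{\lambda'}(\bar a)/(\|P_\lambda\|^2\|P_{\lambda'}\|^2)$, and sum over $|\lambda|,|\lambda'|\le n$. On the left we obtain the truncation of (7) by degree, which converges uniformly on the torus. On the right,
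$$\sum_{|\lambda|\le n}P_\lambda(a)\frac{(P_\lambda,T^\varepsilon P_\kappa)}{\|P_\lambda\|^2}$$
is the Taylor polynomial of $T^\varepsilon P_\kappa$ evaluated at $a$. It tends to $T(a)^\varepsilon P_\kappa(a)$, and it is at most $C_a|P_\kappa(a)|$ in modulus, uniformly in $n$ and $\kappa$.

We have $M_{2\varepsilon}=M_\varepsilon^2R_\varepsilon$, and $R_\varepsilon$ is bounded at fixed $N$. Dominated convergence therefore gives
$$\langle|T(z_1,\dots,z_N)|^{2\varepsilon}\rangle=|T(a)|^{2\varepsilon}\sum_\lambda\nu(\lambda)R_\varepsilon(\lambda),$$
which is the equality in (9).

Summing (8) over $\lambda$ gives $\sum\nu R_n^2\le e^{2n\alpha}$. If $\varepsilon\ge1$, take $n=\lceil\varepsilon\rceil\le2\varepsilon$. Since $R_s$ increases with $s$, we get $\sum\nu R_\varepsilon\le e^{n\alpha}\le e^{2\varepsilon\alpha}$.

If $\varepsilon<1$, the bound $(\log\Gamma)''(x)\le2/x$ for $x\ge1$ gives
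$$\log R_\varepsilon=\sum_i\int_0^\varepsilon\!\!\int_0^\varepsilon(\log\Gamma)''(\ell_i+1+s+s')\,ds\,ds'\le2\varepsilon\sum_i\log\Big(1+\frac\varepsilon{\ell_i+1}\Big)=2\varepsilon\log R_1 .$$
Jensen's inequality then yields $\sum\nu R_\varepsilon\le(\sum\nu R_1^2)^\varepsilon\le e^{2\varepsilon\alpha}$. ∎

The bound (9) depends neither on $N$ nor on the abscissas of the ions. With a uniform background the same moment grows as a power of $N$.

## IV. The frozen phase

### A. Bounded current

**Lemma 5.** *Under $\mu$, the number of particles in any arc has a log-concave distribution.*

The proof is in Appendix B.

*Proof of Theorem 1.* Let an overline denote the average over both $\mu$ and the point $x$. Put $K=1+2\pi d$ and $s=\min(\beta-2,1/K)$. By (9) and Jensen's inequality,
$$\overline{e^{su}}\le e^{sK}\le1+2sK .$$
Since $\bar u=0$ and $e^v\ge1+v+v_+^2/2$, this implies $\overline{u_+^2}\le4K/s$. Hence $\overline{|u|}=2\overline{u_+}\le C\Lambda$.

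Kolmogorov's weak-type inequality for the conjugate function, applied to each configuration, gives
$$\frac1N\int_0^N\mu(|H_x|>M)\,dx\le\frac{C\Lambda}M .$$
Let $G$ be the set of $x$ with $\mu(|H_x|>M)\le1/20$. Its complement has length at most $20C\Lambda N/M$. We may assume that this is at most $N/2$ and that $M\ge1$.

For $x,y\in G$, the variable $H_y-H_x$ is a particle number minus a constant, and it lies in $[-2M,2M]$ with probability at least $9/10$. The two tail functions of a log-concave law are log-concave. Each drops by a factor of at least $9$ across this interval, so each keeps dropping by that factor over every further distance $5M$. Thus $H_y-H_x$ has norm at most $CM$ in the Orlicz norm
$$\|Y\|_{\exp}=\inf\{b>0:\langle e^{|Y|/b}\rangle\le2\}.$$

Now fix $x\in G$ and average (4) over $y\in G$. The term $J[1_G/|G|]$ has bounded Orlicz norm for $t\le N$, by (5). The triangle inequality gives $\|J_x(t)\|_{\exp}\le CM$, and the theorem follows after renaming $M$. ∎

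The same proof applies to ions at unequal distances from the ring, with $d$ replaced by their mean distance.

### B. Vanishing conductivity

Bounded height fluctuations alone would still allow the gas to slide as a rigid crystal. The next lemma excludes this. For $w$ in the disc with $B(w)\neq0$, put
$$\varphi_w(z)=\frac{z-w}{1-\bar wz},\qquad\Theta(w)=\arg\prod_j\varphi_w(z_j)-\arg\prod_m\varphi_w(a_m).$$
The angle $\Theta(w)$ measures the displacement of the gas relative to the ions, as seen from $w$.

**Lemma 6.** *In the setting of Sec. III, for every integer $n\ge1$,*
$$\langle1-\cos\Theta(0)\rangle\le\frac{e^{2\alpha}}{\sqrt n}+C_\beta\,e^{2\alpha n^2}\,\langle|p_1-q_1|^2\rangle .$$

*Proof.* By (7), $\langle\cos\Theta(0)\rangle=\sum_\lambda\sqrt{\nu(\lambda)\nu(\lambda+1)}$. Split the partitions into orbits $\{\lambda+k:k\ge0\}$ with $\lambda_N=0$. On an orbit of positive mass put $\gamma_k=\sqrt{\nu(\lambda+k)}$. By (8),
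$$\frac{\gamma_{k+1}}{\gamma_k}=e^{F_k-\alpha},\qquad F_k=\sum_i\log\Big(1+\frac\varepsilon{\ell_i+k+1}\Big).$$
Here $F_k$ decreases to zero, while $(k+1)F_k$ increases. So $\gamma_k$ is unimodal, with its maximum at the first $k_*$ such that $F_{k_*}\le\alpha$. The contribution of the orbit to $\langle1-\cos\Theta(0)\rangle$ is
$$\tfrac12\gamma_0^2+\tfrac12\sum_k(\gamma_{k+1}-\gamma_k)^2\le\gamma_{k_*}^2 .$$

If $k_*<n$, then $F_k\le n\alpha$ for all $k$, so $\gamma_{k_*}\le e^{\alpha n^2}\gamma_0$. If $k_*\ge n$, then $F_{k_*-1+j}\ge\alpha(1-j/n)$, so $\gamma_{k_*+j}\ge e^{-\alpha}\gamma_{k_*}$ for $0\le j\le\sqrt n$. In that case $\gamma_{k_*}^2\le e^{2\alpha}n^{-1/2}\sum_k\gamma_k^2$. Summing over the orbits, it remains to prove
$$\nu(\lambda_N=0)\le C_\beta\langle|p_1-q_1|^2\rangle .\tag{11}$$

Extend $P_\lambda$ to negative parts by the shift relation. Orthogonality and (6) remain valid. On the torus, $\bar p_1=e_{N-1}/e_N$ is a ratio of elementary symmetric polynomials. By the Pieri rule [17], $\bar p_1P_\lambda$ is a combination of the Jack polynomials obtained by lowering one part of $\lambda$ by one. The term $P_{\lambda^-}$, in which the last part is lowered, is the leading one and has coefficient $1$.

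Write $\psi=\sum c_\lambda P_\lambda$. The component of $(\bar p_1-\bar q_1)\psi$ orthogonal to all polynomials is then $\sum_{\lambda_N=0}c_\lambda P_{\lambda^-}$. For $\lambda_N=0$, Eq. (6) gives
$$\frac{\|P_{\lambda^-}\|^2}{\|P_\lambda\|^2}=\prod_{i<N}\Big(1-\frac{\theta\varepsilon}{\ell_i(\ell_i+1)}\Big)\ge\prod_{j\ge1}\Big(1-\frac{\varepsilon}{j(\theta j+1)}\Big)>0 .$$
This proves (11). ∎

*Proof of Theorem 2.* We first move Lemma 6 to an arbitrary point $w$. For $z,z'$ in the closed disc,
$$|1-\overline{\varphi_w(z')}\varphi_w(z)|=|1-\bar z'z|\,|\varphi_w'(z)\varphi_w'(z')|^{1/2}.$$
Pulling back the law (2) with ions $\varphi_w(a_m)$ therefore multiplies $\mu$ by a constant times
$$\prod_j|\varphi_w'(z_j)|^{\theta(N-1)-\theta N+1}\propto|f(w)|^{2\varepsilon}.$$
Moreover,
$$\Big|\sum_j\varphi_w(z_j)-\sum_m\varphi_w(a_m)\Big|=(1-|w|^2)\Big|\frac{f'(w)}{f(w)}\Big|=:U(w).$$
So whenever $|B(w)|\ge e^{-K}$, Lemma 6 gives
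$$\big\langle|f(w)|^{2\varepsilon}(1-\cos\Theta(w))\big\rangle\le\frac{e^{2K}}{\sqrt n}\big\langle|f(w)|^{2\varepsilon}\big\rangle+C_\beta e^{2Kn^2}\big\langle|f(w)|^{2\varepsilon}U(w)^2\big\rangle.\tag{12}$$

Next we choose $w$. Write $f^\varepsilon=\sum_k\phi_kz^k$, so that $\sum_k\mathbb E|\phi_k|^2\le C$ by (9). Translation invariance gives $\mathbb E|f(w)|^{2\varepsilon}\le C$ and, for $w=e^{-2\pi y/N}$ with $0<y\le N$,
$$\mathbb E\,|f(w)|^{2\varepsilon}U(w)^2\le C\sum_k(ky/N)^2e^{-4\pi ky/N}\,\mathbb E|\phi_k|^2 .$$
The sum of the right side over dyadic $y$ is bounded. Hence the left side is at most $C/\log N$ for some $y\in[\sqrt N,N]$. Fix this $w$.

The variable $\log|f(w)|$ has mean zero and a bounded exponential moment, so it is tight. The nonnegative variable $-\log|B(w)|$ is tight too, because its mean is at most $2\pi d$ by Jensen's formula. It follows that $U(w)\to0$ in probability. Letting $N$, $n$ and $K$ tend to infinity in (12), in that order, shows that $\cos\Theta(w)\to1$ in probability.

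Consider the smoothed particle density
$$\rho_w=\frac1N\sum_j\frac{1-|w|^2}{|1-\bar wz_j|^2}=1+\frac2N\operatorname{Re}\sum_k\bar q_kw^k-\frac2N\operatorname{Re}\frac{wf'(w)}{f(w)} .$$
By (S), the second term has mean square at most $C/y$. The third is at most $CU(w)/y$ in modulus. So $\rho_w\to1$ in probability. Since $\rho_w\ge0$ and $\mathbb E\rho_w=1$, the convergence also holds in $L^1$.

Finally, insert $F=\frac1{2\pi}\int_0^N\sin\Theta(we(x))\,dx$ in (3). As a function of $x$, the derivative $\frac1{2\pi}\partial_j\Theta(we(x))$ is a Poisson kernel of integral one. The sum of these kernels over $j$ is $\rho_{we(x)}$. Jensen's inequality and translation invariance give
$$\mathbb E\sigma_N\le\mathbb E\big[\rho_w(1-\cos\Theta(w))^2\big]\to0 .\qquad∎$$

## V. Logarithmic growth for $\beta\le2$

In this section and in Appendices C and D, we assume $\beta\le2$ and (S), and $N$ is large. Constants may depend on $\beta,d,A$ unless stated otherwise.

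### A. Moving one particle

Let $X^{i,y}$ be the configuration $X$ with particle $i$ moved to $y$. For an integer $2\le L\le N/2$, define a probability measure on ions, configurations and moves by
$$\mathbb Q[h]=\frac1{L^2}\,\mathbb E\sum_{x_i\in[0,L)}\int_0^Lh\;dy .$$
Under $\mathbb Q$ we write $x=x_i$ and $X'=X^{i,y}$. The next two lemmas are proved in Appendices C and D.

**Lemma 7.** *Every arc satisfies $\mathbb E(n(I)-|I|)^2\le C|I|$, and the same holds for the number of ions. Moreover,*
$$\mathbb Q\Big[\log\frac{\mu(X)}{\mu(X')}\Big]\le\beta\log L+C\sqrt{\log L}.\tag{13}$$

**Lemma 8.** *There is $\kappa\ge1$, depending only on $\beta$, with the following property. For large $R$ and $N\ge20R$ there is an event $\Omega_R$, depending on the ions and the particles, with $\mathbb P(\Omega_R^c)\le C/R$. For all ions and all $g$ in the domain of the Dirichlet form,*
$$\Big\langle1_{\Omega_R}\sum_{|x_i|\le R}\int_{-R}^R|g(X^{i,y})-g(X)|\,dy\Big\rangle\le R^\kappa\langle|\nabla g|^2\rangle^{1/2}.$$

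Put $v_s=\langle(H_s(X_t)-H_s(X_0))^2\rangle$. Averaging (4) over $y$ and using (5) gives $\langle J_0(t)^2\rangle\ge v_0/2-2$. For a small $c>0$, set
$$v=c\log t,\qquad G=\{s:v_s\le v\}.$$
To prove Theorem 3, it suffices to derive a contradiction, for large $t\le N$, from the assumption
$$\mathbb P(0\notin G)<c .\tag{14}$$

Split the height into a slow part $g_s=e^{t\mathcal L}H_s$ and a remainder $\eta_s=1_G(s)(H_s-g_s)$. Since $v_s=2\langle H_s(1-e^{t\mathcal L})H_s\rangle$, the spectral theorem gives
$$\langle\eta_s^2\rangle\le v/2,\qquad1_G(s)\langle|\nabla g_s|^2\rangle\le v/t .\tag{15}$$
Moving a particle from $x$ to $y$ changes the height at nearby points $s$ by
$$H_s(X')-H_s(X)=1_{s>y}-1_{s>x}+(y-x)/N.\tag{16}$$
By Lemma 8 and (15), $g_s$ hardly changes if the length of the move is at most a small power of $t$. The two steps in (16) must therefore appear in $\eta$. We show that $\eta$ is too small to contain them.

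### B. The case $\beta<2$

The argument is an information-theoretic form of the energy–entropy balance of [1,2]. Locating both ends of the move from $X'$ would yield information $2\log L$, but the move costs only $\beta\log L$.

Choose an integer $b$ with $2\log12/\log b\le(2-\beta)/2$. Let $L=b^n$ be the largest power of $b$ not exceeding $t^{1/(4\kappa)}$.

Let $\pi'$ be any probability density on $[0,L)$ that is constant on unit cells and depends only on $X'$ and the ions. Let $n'(y)$ be the number of particles of $X'$ in the cell of $y$. The change of variables $(X,y)\to(X',x)$ gives
$$\mathbb Q\Big[L^2\,\frac{\pi'(x)\pi'(y)}{n'(y)}\,\frac{\mu(X')}{\mu(X)}\Big]\le1 .$$
Also $\mathbb Q[\log n'(y)]\le L^{-2}\,\mathbb E\,n([0,L))^2\le C$. Jensen's inequality and (13) yield
$$\mathbb Q[-\log\pi'(x)-\log\pi'(y)]\ge(2-\beta)\log L-C\sqrt{\log L}.\tag{17}$$

We build $\pi'$ by descending the tree of blocks $I_{l,j}=[jb^l,(j+1)b^l)$. Let $w_{l,j}$ be the mean of $\eta$ over $I_{l,j+1}$ minus its mean over $I_{l,j-1}$. Call $I_{l,j}$ *marked* if $|w_{l,j}(X')|\ge1/2$. Start from $[0,L)$ and repeatedly choose one of the $b$ children of the current block, until a unit cell is reached. With probability $1/2$ the choice is uniform among all the children. With probability $1/2$ it is uniform among the marked children, or among all of them if none is marked.

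For $0\le l<n$, consider the block of level $l+1$ containing $x$. Say that level $l$ *fails for $x$* if one of the following holds.

1. Some child of this block has $|w_{l,j}(X)|\ge1/4$.
2. The set $G^c$ fills at least $1/32$ of some child, or of one of the two adjacent blocks of level $l$.
3. $|x-y|<2b^l$.
4. $\int_{-L}^{2L}1_G(s)|g_s(X')-g_s(X)|\,ds\ge1/32$.

Failure for $y$ is defined in the same way.

A unit step in $I_{l,j}$ contributes exactly $1$ to $w_{l,j}$, and nothing to $w_{l,j'}$ when $|j'-j|\ge2$. If there is no failure and $L/N\le1/16$, all contributions to $w_{l,j}(X')$ other than the two steps total less than $1/2$. The correct child is then marked, and at most six children are marked. So the correct child is chosen with probability at least $1/12$. In every case it is chosen with probability at least $1/(2b)$.

Let $\mathcal F$ be the total number of failures for $x$ and for $y$. We have shown that $-\log\pi'(x)-\log\pi'(y)\le2n\log12+\mathcal F\log b$. By (17),
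$$\mathbb Q[\mathcal F]\ge\tfrac12(2-\beta)n-C\sqrt n .\tag{18}$$

We now bound the failures from above. The field $\eta$ is stationary under $\mathbb P$. At frequency $k$, the Fourier multiplier defining $w_{l,0}$ is at most an absolute constant times $\min(b^l|k|,1/(b^l|k|))$. Hence, with $C_0$ absolute,
$$\sum_l\mathbb E\,w_{l,0}^2\le C_0\,\mathbb E\,\eta_0^2\le C_0v .$$

For a given block $I$ of level $l+1$, conditions 1 and 2 together have $\mathbb P$-probability at most $16b\,\mathbb Ew_{l,0}^2+32(b+2)c$, by (14). Given $x\in I$, the measure $\mathbb Q$ weights the configuration by $n(I)/|I|$. Given $y\in I$, it weights it by $n([0,L))/L$. By Lemma 7, either weight changes a probability by at most $Cb^{-l/2}$.

Condition 3 has probability at most $4b^l/L$. Condition 4 has probability at most $CL^{-1/2}+CL^\kappa\sqrt{v/t}$, by Lemma 8 with $R=L$, Lemma 7 and (15). Summing over the levels gives
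$$\mathbb Q[\mathcal F]\le32bC_0\,c\log t+64(b+2)cn+C .$$
Since $n\sim\log t/(4\kappa\log b)$, this contradicts (18) for large $t$ if $c=c(\beta)$ is small. ∎

### C. The case $\beta=2$

Here energy and entropy cancel, and we use the determinantal structure instead. Identify the ring with $[-N/2,N/2)$, and write $B(x)$ for $B(e(x))$. Then $\mu=\Psi^2$ for a real Slater determinant $\Psi$.

Up to a phase, the one-particle space consists of the polynomials of degree less than $N$ divided by $\prod_m(1-\bar a_mz)$. Its reproducing kernel is $(1-B(z)\overline{B(z')})/(1-z\bar z')$. The real projection kernel of $\Psi$ therefore satisfies
$$|K(x,y)|=\frac{|B(x)-B(y)|}{2N|\sin(\pi(x-y)/N)|},\qquad K(x,x)=\varrho(x).\tag{19}$$
Take $R=t^{1/(4\kappa)}$ and $L=R^{1/40}$, and put
$$S=\int_1^L\!dx\int_{-L}^{-1}\!dy\,K(x,y)^2\le\log L .$$

*Lower bound on $S$.* For $y>0$,
$$|B(x+iy)|^2=\prod_m\frac{\sin^2\frac{\pi(x-\xi_m)}N+\sinh^2\frac{\pi(d-y)}N}{\sin^2\frac{\pi(x-\xi_m)}N+\sinh^2\frac{\pi(d+y)}N}.\tag{20}$$
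Let $y_0\le y\le L$, with $y_0$ large. By Lemma 7, the interval $[-y,y]$ contains at least $y$ ions with probability at least $1/2$. At $x=0$, each of them contributes a factor at most $1-c_1/y$ to (20). Hence $\mathbb E|B(iy)|\le1-c_2$.

Set $h(x)=\mathbb E|B(x)-B(0)|^2$, an even function bounded by $4$. The Poisson formula gives
$$\int_{\mathbb R}\frac{y\,h(x)}{\pi(x^2+y^2)}\,dx\ge2c_2 .$$
Integrating against $dy/y$ over $[y_0,L]$ gives $\int_4^Lh(x)\,dx/x\ge c_3\log L$. By (19) and stationarity,
$$\mathbb ES\ge c_4\log L .\tag{21}$$

*Upper bound on $S$.* Let $\mathcal A(x,y)$ be the antisymmetric kernel that equals $K(x,y)$ on $(1,L)\times(-L,-1)$ and vanishes outside this rectangle and its mirror image. Put
$$\Phi(X)=\sum_i\int\mathcal A(x_i,y)\Psi(X^{i,y})\,dy .$$
This is a one-body operator applied to a Slater determinant. Since $\operatorname{tr}K\mathcal A=0$, we have $\|\Phi\|^2=\|(1-K)\mathcal AK\|^2_{\rm HS}\le2S$.

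For a bounded symmetric function $F$, antisymmetry gives
$$\int F\Psi\Phi=\int[F(X)-F(X')]\,d\tau,\qquad d\tau=\sum_iK(x_i,y)\Psi(X)\Psi(X')\,dX\,dy,$$
where $X'=X^{i,y}$ and $(x_i,y)$ ranges over the rectangle. The marginal of $\tau$ in $(x_i,y)$ is $K^2$. So by (16), this integral has modulus at least $S/2$ when $F=H_0$.

Suppose $0\in G$, and let $F$ be $\eta_0$ truncated at $\pm M$, with $M=R^{1/8}$. By (15), $|\int F\Psi\Phi|\le\sqrt{vS}\le S/4+v$. Therefore
$$S\le4v+4\int\delta\;d|\tau|,\qquad\delta=|(F-H_0)(X)-(F-H_0)(X')| .\tag{22}$$
Let $E=\{|\eta_0|>M\}$. If both $X$ and $X'$ lie in $\Omega_R$, then
$$\delta\le|g_0(X)-g_0(X')|+2\cdot1_E(X)+2\cdot1_E(X').$$
Otherwise $\delta\le3M$.

On the rectangle $|K|\le1$, and $2|\Psi(X)\Psi(X')|\le\mu(X)+\mu(X')$. Lemma 8 thus bounds the contribution of $g_0$ by $R^\kappa\sqrt{v/t}$. For any event $E'$, Cauchy–Schwarz and Lemma 7 give
$$\mathbb E\int[1_{E'}(X)+1_{E'}(X')]\,d|\tau|\le CL^2\,\mathbb P(E')^{1/4}.$$
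Apply this to $E$, which has probability at most $v/M^2$, and to $\Omega_R^c$. The mean of the error term in (22), on the event $0\in G$, is then at most
$$CR^\kappa\sqrt{v/t}+CR^{1/20}\big(v^{1/4}R^{-1/16}+R^{-1/8}\big)=o(1).$$
Using (14) on the event $0\notin G$, we obtain $\mathbb ES\le4c\log t+c\log L+o(1)$. For small $c$ this contradicts (21). The proof of Theorem 3 is complete. ∎

## VI. Conclusions

With a discrete neutralizing background, the current of the Dyson gas gives a dynamical signature of the transition at $\beta=2$, of the kind asked for in [8]. For $\beta>2$ the current stays bounded at most points, whatever the arrangement of the ions. Under (S), the conductivity vanishes for $\beta>2$, and the variance is at least logarithmic with positive probability for $\beta\le2$. In particular, independent ions and a perfect lattice have the same critical point, at every distance $d$.

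Theorem 1 bounds the variance at a typical point by $O(1/(\beta-2))$ as $\beta\downarrow2$ at fixed $d$. This is consistent with logarithmic growth that stops at a time of order $e^{C/(\beta-2)}$, but we have not proved a matching lower bound.

For $\beta\le2$ we have proved only a lower bound on the variance. We expect that for $\beta<2$ the conductivity is positive and the amplitude $2/(\pi^2\beta)$ of [8] is recovered. Our methods do not establish either statement, and they do not cover deterministic initial conditions.

## Appendix A: Proof of Eq. (10)

For $N=1$, Eq. (10) is a case of the Duduchava–Roch formula for Toeplitz matrices [18]. For general $N$ it is closely related to the Selberg integral with two Jack polynomials of Alba, Fateev, Litvinov and Tarnopolsky [19]. We prove it with the operator form of the star–triangle relation, in the manner of Isaev [20].

Let $s_{jk}$ exchange $z_j$ and $z_k$. The Dunkl operators
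$$\mathcal D_j=\partial_{z_j}+\theta\sum_{k\ne j}\frac{1-s_{jk}}{z_j-z_k}$$
commute. Put $\mathcal D=\mathcal D_1\cdots\mathcal D_N$, and let $Z$ be multiplication by $z_1\cdots z_N$. The operator $Z\mathcal D$ is the product of the Cherednik operators, and [21,22]
$$Z\mathcal D\,P_\lambda=\ell_1\cdots\ell_N\,P_\lambda .$$

Regard $M_s$ as a diagonal operator on symmetric polynomials, and take adjoints in that space. For an integer $s\ge0$, the last identity gives
$$\mathcal D^s=M_sZ^{*s},\qquad\mathcal D^sZ^s=M_s .$$
The operators $\mathcal D^sZ^s$ and $Z^s\mathcal D^s$ are both diagonal, so they commute. This says that $\mathcal D^sZ^{2s}\mathcal D^s=Z^s\mathcal D^{2s}Z^s$. The substitution $z_j\to1-z_j$ changes the sign of each $\mathcal D_j$ and turns $Z$ into $T$. Hence
$$\mathcal D^sT^{2s}\mathcal D^s=T^s\mathcal D^{2s}T^s .$$
On the torus $\bar T=(-1)^NZ^{-1}T$, so $T^{*s}=(-1)^{Ns}Z^{*s}T^s$. Therefore
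$$M_sT^{*s}T^sM_s=(-1)^{Ns}\mathcal D^sT^{2s}\mathcal D^sZ^s=(-1)^{Ns}T^s\mathcal D^{2s}Z^sT^s=T^sM_{2s}T^{*s}.$$
Taking matrix elements gives (10) for integer $s$.

Now divide (10) by $4^{Ns}M_s(\lambda)M_s(\lambda')$. Since $|T|\le2^N$, the left side becomes bounded and continuous on $\operatorname{Re}s\ge0$, and analytic in the interior. Each $(P_\lambda,T^sP_\kappa)$ is a real polynomial in $s$ and vanishes for $|\kappa|>|\lambda|$. By the duplication and Stirling formulas, the right side is analytic and of polynomial growth in the same half-plane. The two sides agree at the nonnegative integers, so they agree everywhere by Carlson's theorem. ∎

## Appendix B: Log-concavity

The argument is analogous to the log-concavity of height differences in random surfaces [23]. Lift configurations to increasing sequences with $x_{j+N}=x_j+N$. The set $\{x_1<\dots<x_N<x_1+N\}$ is closed under the coordinatewise maximum and minimum. On it, the weight
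$$W(X)=\prod_{i<j}\sin^\beta\frac{\pi(x_j-x_i)}N\prod_je^{-V(x_j)}$$
satisfies $W(X\vee Y)W(X\wedge Y)\ge W(X)W(Y)$, because $\log\sin$ is concave.

Fix $y<y'<y+N$, and let $p(n)$ be the probability of $n$ particles in $(y,y']$. Let $E_{k,n}$ be the set where the last particle at or before $y$ has label $k$ and the last particle at or before $y'$ has label $k+n$. Relabelling shows that the $W$-measure of $E_{k,n}$ is a constant times $p(n)$, for every $k$.

If $X\in E_{0,n+1}$ and $Y\in E_{1,n-1}$, then $X\vee Y\in E_{0,n}$ and $X\wedge Y\in E_{1,n}$. The four functions theorem [24] states that, for nonnegative functions on $\mathbb R^N$, the inequality $f_1(X)f_2(Y)\le f_3(X\vee Y)f_4(X\wedge Y)$ implies $\int f_1\int f_2\le\int f_3\int f_4$. Applied to $W$ restricted to these four sets, it gives $p(n+1)p(n-1)\le p(n)^2$. Also $p(n)>0$ for $0\le n\le N$. ∎

## Appendix C: Energy estimates

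We prove Lemma 7. Here $\theta=\beta/2\le1$ and $q_k=r^ks_k$. Define $D(X)$ by
$$\log D=-N\log N+\log|\Delta|^2+\sum_{k\ge1}\frac{2\operatorname{Re}p_k\bar q_k-|q_k|^2}k ,$$
so that $\mu\propto D^\theta$. The Cauchy identity for Schur functions gives $\int D\,dX=N!$. Hence $D=\det[K(x_i,x_j)]$, with the kernel (19).

Hadamard's inequality gives $D\le\prod_i\varrho(x_i)$. Combining it with Jensen's inequality,
$$\int D^\theta\ge\int D\prod_i\varrho(x_i)^{\theta-1}\ge N!\,e^{-(1-\theta)\int\varrho\log\varrho}\ge N!\,e^{-\int\varrho^2}.$$
The entropy of $\mu$ is at most $N\log N$, so $\theta\langle\log D\rangle\ge-N-\int\varrho^2$. Since $\int\varrho^2=N+\frac2N\sum_k|q_k|^2$, assumption (S) gives $\mathbb E\log D\ge-CN$.

Let $\mathcal E=\sum_kr^k|p_k-q_k|^2/k$. The inequality $|1-rz|\ge\sqrt r\,|1-z|$ for $|z|=1$ gives
$$\sum_k\frac{r^k|p_k|^2}k=-\sum_{i,j}\log|1-rz_i\bar z_j|\le N\log N-\log|\Delta|^2+CN .$$
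Therefore
$$\mathcal E\le-\log D+CN+\sum_k\frac{1-r^k}k\Big(2\operatorname{Re}(p_k-q_k)\bar q_k+|q_k|^2\Big).$$
Because $(1-r^k)/k\le2\pi d/N$, the last sum is at most
$$\frac{\mathcal E}2+C\sum_k\Big(\frac k{N^2}+\frac1N\Big)r^k|s_k|^2 .$$
By (S), the second term has mean at most $CN$. We conclude that
$$\mathbb E\,\mathcal E\le CN,\qquad|\mathbb E\log D|\le CN .\tag{23}$$

It follows that $\sum_{k\le K}\mathbb E|p_k|^2\le CNK$ for $K\le N$. The same bound then holds for all $K$, because positivity of the Fejér kernel makes $\sum_{|l|<N}(1-|l|/N)|p_{k+l}|^2$ largest at $k=0$. Translation invariance now gives
$$\mathbb E(n(I)-|I|)^2=\frac2{\pi^2}\sum_{k\ge1}\frac{\sin^2(\pi k|I|/N)}{k^2}\,\mathbb E|p_k|^2\le C|I| .$$
The same calculation with $s_k$ treats the ions.

For (13), write $f(x)$ for $f(e(x))$, and put $\operatorname{sn}x=\frac N\pi\sin\frac{\pi x}N$. From (2),
$$\frac{\mu(X^{i,y})}{\mu(X)}=\Big|\frac{f(y)}{f'(x_i)\operatorname{sn}(y-x_i)}\Big|^\beta .\tag{24}$$
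The definition of $D$ gives
$$\sum_i\log|f'(x_i)|=N\log2\pi+\log D-\sum_k\frac{\operatorname{Re}(p_k-q_k)\bar q_k}k .$$

By translation invariance, the mean in (13) can be computed by choosing $i$ uniformly and giving $y-x_i$ the triangular density on $[-L,L]$. Its Fourier coefficients are $\chi_k=[\sin(\pi kL/N)/(\pi kL/N)]^2$. Thus
$$\frac1\beta\,\mathbb Q\Big[\log\frac{\mu(X)}{\mu(X')}\Big]\le\log(2\pi L)+\frac1N\,\mathbb E\Big[\log D+\sum_k\frac{\chi_k|p_k-q_k|^2-(1-\chi_k)\operatorname{Re}(p_k-q_k)\bar q_k}k\Big].$$

The terms containing $\chi_k|p_k-q_k|^2$ have total mean at most $CN$. For $k\le N$ this follows from (23), and for $k>N$ from $\chi_k\le N^2/k^2$. By Cauchy–Schwarz, the remaining sum has mean at most
$$(\mathbb E\,\mathcal E)^{1/2}\Big(\sum_k\frac{(1-\chi_k)^2r^k\,\mathbb E|s_k|^2}k\Big)^{1/2}\le CN\sqrt{\log L}.$$
Here we used (S) on dyadic ranges of $k$, together with $1-\chi_k\le C\min(1,kL/N)^2$. This proves (13). ∎

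## Appendix D: The moving particle estimate

We prove Lemma 8. By closure of the form and Fatou's lemma, we may assume that $g$ is smooth and symmetric. Identify the ring with $[-N/2,N/2)$, and write $f(x)$ for $f(e(x))$. The exponents in $R^{O(1)}$ depend only on $\beta$. Other constants are absorbed by taking $R$ large.

**The good event.** Put $\omega(x)=(1+|x|)^{-2}$ and
$$\Xi=\sum_i\omega(x_i)\int\omega(y)\frac{\mu(X^{i,y})}{\mu(X)}\,dy .$$
Exchanging $x_i$ and $y$ shows that $\mathbb E\,\Xi\le4$. Let $\Omega_R$ be the event that $\Xi$, $\sum_j\omega(x_j)$ and $\sum_m\omega(\xi_m)$ are all at most $R$, and that $[-R,R]$ contains at least $k_0=\lceil3+2/\beta\rceil$ ions. Markov's inequality and Lemma 7 give $\mathbb P(\Omega_R^c)\le C/R$. We work on $\Omega_R$ and put
$$\|f\|_*^\beta=\int_{-N/2}^{N/2}|f(y)|^\beta(1+|y|)^{-2-\beta}\,dy .$$

**Lower bounds on $f$.** Equation (24) and the bound $\Xi\le R$ give, for every particle,
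$$|f'(x_j)|\ge R^{-1/\beta}(1+|x_j|)^{-1-2/\beta}\|f\|_* .\tag{25}$$
Choose a set $\mathcal S$ of $k_0$ ions in $[-R,R]$. Lagrange interpolation of $\prod_{m\notin\mathcal S}(1-\bar a_mz)$ at the points $z_j$ gives
$$\frac1{|f(y)|}\le\sum_j\frac1{|f'(x_j)\operatorname{sn}(y-x_j)|}\prod_{m\in\mathcal S}\frac{|1-\bar a_me(y)|}{|1-\bar a_mz_j|}.$$
For $|y|\le3R$, each factor of the product is at most $CR^2/(1+|x_j|)$. With (25) and $\sum_j\omega(x_j)\le R$, we obtain
$$|f(y)|\ge R^{-O(1)}\|f\|_*\operatorname{dist}(y,X),\qquad|y|\le3R .\tag{26}$$

**Upper bounds on $f$.** The function $F(\zeta)=f(\zeta)(\zeta+i)^{-1-2/\beta}$ is bounded and analytic in the upper half-plane. Hence, for $y>0$,
$$\int_{\mathbb R}|F(x+iy)|^\beta dx\le\int_{\mathbb R}|F(x)|^\beta dx\le C\|f\|_*^\beta .$$
Reflection in the real axis gives $|f(x-iy)|=|f(x+iy)|/|B(x+iy)|$. By (20) and $\sum_m\omega(\xi_m)\le R$, we have $|B(x+iy)|\ge e^{-CR^3y}$ for $|x|\le4R$ and $0\le y\le d/2$.

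The integral of $|f|^\beta$ over the rectangle $|x|\le4R$, $|y|\le R^{-3}$ is therefore at most $R^{O(1)}\|f\|_*^\beta$. Subharmonicity and Cauchy's estimates give
$$|f'|+|f''|\le R^{O(1)}\|f\|_*\quad\text{on }[-3R,3R].\tag{27}$$
By (25) and (27), there is $\delta_0=R^{-O(1)}$ such that every particle $p\in[-2R,2R]$ satisfies
$$\frac12\le\Big|\frac{f(y)}{f'(p)(y-p)}\Big|\le2\qquad\text{for }|y-p|\le10\delta_0 .\tag{28}$$
In particular, no other particle lies within $10\delta_0$ of $p$, and $[-2R,2R]$ contains at most $R^{O(1)}$ particles.

**The path.** Fix $i$ with $|x_i|\le R$, and put $\tilde g(y)=g(X^{i,y})$. Let $\rho(y)$ be the minimum of $1$ and the distance from $y$ to the other particles. Since $\beta\le2$, Eqs. (24), (26) and (27) give
$$\mu(X^{i,y})\ge R^{-O(1)}\rho(y)^2\mu(X),\qquad|y|\le2R .\tag{29}$$

Take $\delta\in[\delta_0,2\delta_0]$. Travel from $x_i$ to $y$, skipping the interval $(p-\delta,p+\delta)$ around each other particle $p$. If $y$ lies in such an interval, approach it from the endpoint on its own side of $p$. This gives
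$$|\tilde g(y)-\tilde g(x_i)|\le\int_{-2R}^{2R}|\tilde g'(s)|\,1_{\rho(s)\ge\min(\delta,\rho(y))}\,ds+\sum_p|\tilde g(p+\delta)-\tilde g(p-\delta)|,$$
where the sum is over the other particles in $[-R-1,R+1]$.

Integrating the indicator over $y\in[-R,R]$ gives at most $R^{O(1)}\rho(s)$. Now sum over $i$ and average over $\mu$. By Cauchy–Schwarz and (29), the first term contributes at most $R^{O(1)}\langle|\nabla g|^2\rangle^{1/2}$. The integration over the old position $x_i$ costs only a factor $2R$.

For the second term, let $p=x_j$. Let $Y_s$ be $X$ with $(x_i,x_j)$ replaced by $(p-\delta+s,\,p+s)$. The symmetry of $g$ gives
$$\tilde g(p+\delta)-\tilde g(p-\delta)=\int_0^\delta(\partial_i+\partial_j)g(Y_s)\,ds .$$
Along this path the two particles keep their distance. Each of them carries the weight
$$\Big|\frac{f(y)}{\operatorname{sn}(y-x_i)\operatorname{sn}(y-p)}\Big|^\beta,$$
which by (28) varies by a bounded factor on $|y-p|\le2\delta_0$. Hence $\mu(Y_s)\ge c\,\mu(X^{i,p+\delta})\ge R^{-O(1)}\mu(X)$.

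Average over $\delta\in[\delta_0,2\delta_0]$. At fixed $s$, the map $(p,\delta)\mapsto(p-\delta+s,p+s)$ has unit Jacobian. In $Y_s$, particle $j$ is the right neighbor of particle $i$, and the sum of $(\partial_ig+\partial_jg)^2$ over such pairs is at most $4|\nabla g|^2$. By Cauchy–Schwarz, the second term also contributes at most $R^{O(1)}\langle|\nabla g|^2\rangle^{1/2}$. ∎

## References

[1] D. J. Thouless, Phys. Rev. **187**, 732 (1969).

[2] M. Aizenman and C. M. Newman, Commun. Math. Phys. **107**, 611 (1986).

[3] J. Fröhlich and B. Zegarlinski, J. Stat. Phys. **63**, 455 (1991).

[4] A. Schmid, Phys. Rev. Lett. **51**, 1506 (1983).

[5] C. L. Kane and M. P. A. Fisher, Phys. Rev. B **46**, 15233 (1992).

[6] H. Spohn, J. Stat. Phys. **47**, 669 (1987).

[7] H. Osada and K. Suzuki, *The singular Gaussian scaling limit for a tagged particle in the infinite-dimensional Dyson model at β = 2*, arXiv:2611.08365.

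[8] R. Dandekar, P. L. Krapivsky and K. Mallick, *Current fluctuations in the Dyson gas*, arXiv:2409.06881.

[9] R. Lelotte, *Phase transitions in one-dimensional Riesz gases with long-range interaction*, arXiv:2309.08951.

[10] T. Assiotis, *BKT transition for Sine$_\beta$*, arXiv:2610.13484.

[11] P. J. Forrester, *Charged rods in a periodic background: a solvable model*, J. Stat. Phys. **42**, 871 (1986).

[12] N. Paris, L. Giacomelli, R. Daviet, C. Ciuti, N. Dupuis and C. Mora, *Resilience of the quantum critical line in the Schmid transition*, arXiv:2407.01699.

[13] N. Paris, O. Bouverot-Dupuis and C. Mora, *A discrete realization of the boundary sine-Gordon model and the Schmid transition*, arXiv:2611.14637.

[14] E. Cépa and D. Lépingle, ESAIM Probab. Stat. **5**, 203 (2001).

[15] H. Spohn, *Large Scale Dynamics of Interacting Particles* (Springer, 1991).

[16] T. J. Lyons and W. Zheng, Astérisque **157–158**, 249 (1988).

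[17] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford University Press, 1995).

[18] A. Böttcher and B. Silbermann, *Analysis of Toeplitz Operators*, 2nd ed. (Springer, 2006).

[19] V. A. Alba, V. A. Fateev, A. V. Litvinov and G. M. Tarnopolsky, Lett. Math. Phys. **98**, 33 (2011).

[20] A. P. Isaev, Nucl. Phys. B **662**, 461 (2003).

[21] T. H. Baker and P. J. Forrester, Duke Math. J. **95**, 1 (1998).

[22] C. F. Dunkl and Y. Xu, *Orthogonal Polynomials of Several Variables*, 2nd ed. (Cambridge University Press, 2014).

[23] S. Sheffield, *Random Surfaces*, Astérisque **304** (2005).

[24] S. Karlin and Y. Rinott, J. Multivariate Anal. **10**, 467 (1980).
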